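# One Inverse Step Costs a Square Root: Bayes-Limit Complexity of Diffusion Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Verbii showed that, for the Bayes denoiser, one implicit DDIM inversion step minimises a potential of strong convexity modulus $e^{-h}$, where $h$ is the log-SNR gap. That theorem gives a condition number only in the tube around a uniformly weighted manifold. We remove the restriction and determine the cost of the step. Write $c=e^h-1$. (i) The *condition number* is at most $1+2cS$ on an explicit region containing the target and the solution, where $S$ is the surprisal of the target. This holds for every data law, and the constant $2$ is optimal. (ii) A *solver* that uses forward passes only inverts a clean or noised data point in $\widetilde O(\sqrt{1+ck})$ queries, where $k\le1+(1+h)D$ is the intrinsic dimension of the law on $\mathbb R^D$. (iii) The square root is *necessary*, even with access to every noise level and to derivatives of any fixed order. We prove this for deterministic solvers in exact arithmetic, and for randomised solvers in finite precision on targets drawn from the data. At a fixed gap and logarithmic precision, one inverse step therefore has query complexity $\widetilde\Theta(\sqrt D)$.

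## 1 Introduction

Exact inversion of a DDIM sampler [1] requires solving a nonlinear equation at each step. Verbii [2, Thm. 1] identified this equation, at the Bayes limit, with the minimisation of a potential $\Psi$ satisfying $\nabla^2\Psi\succeq e^{-h}I$. The solution is therefore unique for every data law. The same theorem gives the condition number $e^h$ inside the tube of a uniform manifold.

This paper asks how many network evaluations the solution costs when no such geometry is available. The modulus cannot answer the question, because the Hessian contains a posterior covariance that can be arbitrarily large. Covariance bounds at a typical noisy sample do not answer it either, because neither the solution nor the iterates need be typical samples.

Our starting point is that the depth of the potential controls its curvature wherever it is still decreasing along the ray from the initial point. One bisection returns any iterate to that region, and this correction is compatible with acceleration. Two constructions then show that the resulting rate is optimal up to logarithms.

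**Contributions.**

1. **A two-sided Hessian bound without geometry** (Thm. 1), with an optimal constant.
2. **Conditioning by intrinsic dimension** (Thm. 2), at both the noiseless and the sampled target.
3. **A globally convergent solver** (Thm. 3) that needs no global smoothness, density values or Jacobians.
4. **Matching lower bounds** (Thms. 4 and 5), realised by Bayes denoisers. They cover Picard, Anderson, Newton and higher-order methods.

## 2 Related Work

**Solvers for the implicit step.** Fixed-point and Anderson iterations are standard in practice [3]. The convergence analyses in [4, 5] assume a Lipschitz bound on the network. In [2], damping is shown to converge at a rate governed by the largest Hessian eigenvalue, which is controlled only under tube or unimodality hypotheses. We know of no earlier query bound for exact inversion under arbitrary data laws.

**Posterior covariance and the cost of sampling.** Li and Yan [6] and Chen et al. [7] analyse samplers through covering numbers, and our $k$ follows the definition in [7]. Gao and Jiao [8] obtain sharp covariance bounds at forward samples and study exact reverse trajectories. Sampling has query complexity $\widetilde\Theta(\sqrt D)$ [9, 10, 11]. That task asks for an output law, and its lower bound hides an informative noise level. Inversion asks for one particular point at a known noise level.

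**What is new, and what is borrowed.** The potential and its modulus are from [2]. The entropy inequality we use is that of Donsker and Varadhan, and Lemma 8(a) is a covering estimate of the kind used in [6, 7]. The solver modifies Nesterov's method [12]. Radial searches appear in [13], and bisection inside an accelerated method in [14].

Both lower bounds build on Nemirovski's maximum of shifted linear functions [15]. The first also uses resisting oracles and zero-chains [15, 16], and it hides directions by moment matching, an idea familiar from [17]. The usual higher-order chains rely on locally flat pieces, whereas a Bayes potential is real analytic.

The new ingredients are the depth–curvature inequality, the descent lemma for the radial correction, a zero-chain made from a positive measure, and a law that sends typical targets into a hard region.

## 3 Preliminaries and Problem Setup

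Consider the step $t+1\to t$ of the process $x_t=\sqrt{\bar\alpha_t}\,x_0+\sigma_tZ$, where $Z\sim\mathcal N(0,I_D)$. Let $h>0$ be its log-SNR gap, and put
$$\mu=e^{-h},\qquad \rho=1-\mu,\qquad c=\rho/\mu=e^h-1 .$$
We measure lengths in units of $\sigma_{t+1}$. Let $P$ be the law of $X=\sqrt{\bar\alpha_{t+1}}\,x_0/\sigma_{t+1}$; it is an arbitrary probability measure. The rescaled target is $y=\sqrt{\bar\alpha_{t+1}/\bar\alpha_t}\;x_t/\sigma_{t+1}$. The *noiseless target* is then $y=X$, and the *sampled target* is $y=X+\mu Z$.

**The potential.** Write $q_{x,\sigma}(da)\propto e^{-\|x-a\|^2/2\sigma^2}P(da)$ for the posterior and $m_\sigma(x)$ for its mean, the Bayes denoiser. At $\sigma=1$ we write $q_x$, $m(x)$ and $C(x)$ for the posterior, its mean and its covariance. The inverse step is the solution $x^\star$ of $\mu x+\rho m(x)=y$. Up to scaling and an additive constant, the potential of [2] is
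$$\Psi(x)=\tfrac12\|x-y\|^2+\rho\log\int e^{-\|x-a\|^2/2}P(da).$$
Differentiation under the integral gives
$$\nabla\Psi=\mu x+\rho m(x)-y,\qquad \nabla^2\Psi=\mu\,\big(I+c\,C(x)\big).\tag{1}$$

**Surprisal and dimension.** The *surprisal* of the target is
$$S(y)=-\log\int e^{-e^h\|y-a\|^2/2}P(da)\ \ge 0 .$$
Its kernel corresponds to the midpoint of the step in log-SNR. Let $N(r)\in[1,\infty]$ be the least number of balls of radius $r$ that cover the support of $P$. The *intrinsic dimension* is
$$k=1+\min\Big\{(1+h)D,\ \inf_{r>0}\big[\log N(r)+r^2/\mu^2\big]\Big\}.$$

**Starting points.** For $z\in\mathbb R^D$, define the *descent region*
$$\mathcal R_z=\{x:\langle\nabla\Psi(x),x-z\rangle\le0\}.$$
It contains $z$ and $x^\star$, and by convexity it is star-shaped about $z$. For $\kappa\ge1$, call $z$ a *$\kappa$-start* if
$$\nabla^2\Psi\preceq\mu\kappa I\ \text{ on }\mathcal R_z,\qquad \Psi(z)-\min\Psi\le\mu\kappa .$$

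## 4 Proposed Method

### 4.1 The depth of the potential bounds its curvature

**Theorem 1 (Two-sided bound).** *For every $P$, $h$, $y$ and $x$,*
$$\mu I\ \preceq\ \nabla^2\Psi(x)\ \preceq\ \Big(\mu+2\rho S(y)+2\langle\nabla\Psi(x),x-y\rangle\Big)I .$$
*Moreover, $y$ is a $\kappa$-start with $\kappa=1+2cS(y)$. For each $h>0$ and $D\ge2$, the constant $2$ in this condition number cannot be lowered, even at $x^\star$.* (Proof: App. A.1.)

No such bound on the condition number holds on all of $\mathbb R^D$. Two equal atoms at distance $2L$, with $y$ on one of them, have $S(y)\le\log2$ but posterior variance $L^2$ at their midpoint.

At a sampled target, $S(y)$ includes the ambient noise. Starting from the explicit DDIM inverse removes that contribution.

**Theorem 2 (Targets drawn from the data).** *Let either*

* *$y=X$ and $z=y$, or*
* *$y=X+\mu Z$ and $z=y+c\,(y-m_\mu(y))$.*

*For every $P$, $h$ and $\delta\in(0,1)$, with probability at least $1-\delta$ the point $z$ is a $\kappa$-start with*
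$$\kappa=1+O\big(c\,(k+\log(1/\delta))\big).$$
*The implied constant is absolute, and $m_\mu(y)$ may be computed with error at most $\mu$.* (Proof: App. A.2.)

### 4.2 Acceleration survives a radial correction

Put $f=\Psi/\mu$, and let $\Pi(u)$ minimise $f$ on the segment $[z,u]$. This point lies in $\mathcal R_z$ and can be found by bisection, with one forward pass per test. Set $\theta=\kappa^{-1/2}$, start from $w=v=z$, and iterate
$$
\begin{aligned}
x&=\Pi\Big(\frac{w+\theta v}{1+\theta}\Big),& g&=\nabla f(x),\\
w^+&=\Pi(x-g/\kappa),& v^+&=(1-\theta)v+\theta(x-g).
\end{aligned}\tag{2}
$$

**Theorem 3 (Solver).** *Given $\kappa$, a $\kappa$-start and $\varepsilon\in(0,1)$, iteration (2) with bisection returns $\hat x$ satisfying $\|\hat x-x^\star\|\le\varepsilon$ after*
$$O\big(\sqrt\kappa\,\log^2(2\kappa/\varepsilon)\big)$$
*evaluations of $m$. Each evaluation may carry an arbitrary error of norm at most $c^{-1}(\varepsilon/(64\kappa))^2$. All queries lie within $O(\sqrt\kappa)$ of $z$.* (Proof: App. A.3.)

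The cost is thus $\widetilde O(\sqrt{1+cS(y)})$ for every target, and $\widetilde O(\sqrt{1+ck})$ with high probability for targets drawn from the data.

### 4.3 Higher derivatives do not remove the square root

An *exact query of order $p$* chooses any $x$ and $\sigma>0$. It receives the density of $X+\sigma Z$ at $x$ and all its spatial derivatives up to order $p$. Order $1$ includes the denoiser, and order $2$ includes its full Jacobian.

**Theorem 4 (Exact arithmetic).** *There is an absolute constant $A_0$ with the following property. Let $p\ge1$, $s\ge1$ and $\ell=A_0\,p\log(p(D+s))$. Let $n$ be a positive integer with*
$$n\le\tfrac1{20}\min\Big\{D,\ \sqrt{cs/\ell},\ s/\ell\Big\}.$$
*For every deterministic solver making fewer than $n$ exact queries of order $p$, there is a compactly supported $P$ with $S(0)\le s$ on which the output for $y=0$ satisfies $\|\hat x-x^\star\|\ge n/\sqrt s$.* (Proof: App. A.4.)

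For fixed $p$ and $c\le s\le D$, this matches Theorems 1 and 3 up to logarithms once $cs\ge400\ell$ and $s\ge20\ell$.

The next bound allows randomisation and lets the data choose the target. A *$b$-bit query of order $p$* chooses $\sigma>0$ and $x$ with $\|x\|_\infty\le2^b$. It receives the cumulant tensors of $q_{x,\sigma}$ of orders $1,\dots,p$, which are the denoiser and its rescaled derivatives. Each entry is rounded independently and without bias to an adjacent multiple of $2^{-b}$. There is no other error.

**Theorem 5 (Typical targets).** *There are constants $\gamma,A_0>0$ with the following property. For $p,b\ge1$, put*
$$\ell=A_0\,p\,(b+\log(pD)),\qquad n=\Big\lfloor\gamma\min\Big\{\sqrt{cD/\ell},\ D/\ell\Big\}\Big\rfloor,$$
*and suppose $n\ge20$. For every randomised solver making at most $n/(10\log n)$ $b$-bit queries of order $p$, there is a law $P$ with $\mathbb E\|X\|^2\le D$ such that*
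$$\Pr\big(\|\hat x-x^\star\|\ge n/\sqrt D\big)\ge0.9 .$$
*At the noiseless target this holds for all $h>0$, with absolute constants. At the sampled target it holds for all $h\ge h_0>0$, with constants depending only on $h_0$.* (Proof: App. A.5.)

**Corollary 6 (The cost of one step).** *Fix $p$. Take accuracy $1/D$, success probability $2/3$, and $b=\lceil B\log D\rceil$ for a large constant $B$. Suppose $D^{-1}\log^2D\le c\le D$, with $D$ large. Over laws with $\mathbb E\|X\|^2\le D$, the randomised query complexity at the noiseless target is*
$$\widetilde\Theta\Big(\sqrt{(e^h-1)D}\Big).$$
*The same holds at the sampled target when $h\ge h_0$.*

*Proof.* Theorem 5 gives the lower bound. For the upper bound, apply Theorems 2 and 3 with $k=O(D\log D)$. The rounding error is at most $\sqrt D\,2^{-b}$, which meets their tolerances. With high probability the target and the start have polynomially bounded norm, so the queries are admissible. ∎

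## 5 Discussion and Conclusion

**Consequences.** The schedule determines the modulus of an inverse step, but its cost also depends on the data. The data-independent conditioning in [2] is special to the tube. Outside it, Newton's method obeys the same square-root lower bound as a solver that uses only forward passes.

**Limitations.** The bounds match up to logarithms, and only in the stated ranges. We do not settle very large gaps $c\gg D$, or sampled targets with $h\to0$. Theorem 4 needs determinism and Theorem 5 needs finite precision, so randomised solvers in exact arithmetic are not covered. The solver requires accuracy at the queried points, which an $L^2$ training guarantee does not supply. We report no experiments on trained networks.

## A Full Proofs

Throughout, $\mathbb E_q$ integrates the variable $a$ against $q$.

### A.1 Proof of Theorem 1

Write $\Delta(z)=(\Psi(z)-\min\Psi)/\rho$.

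**Lemma 7.** *If $y=\mu z+\rho o$, then*
$$\frac{\Psi(z+u)-\Psi(z)}\rho=\frac{\|u\|^2}{2c}+\log\mathbb E_{q_z}e^{\langle u,a-o\rangle},\tag{3}$$
$$\Delta(z)\le-\log\mathbb E_{q_z}e^{-c\|a-o\|^2/2}.\tag{4}$$
*For all $x,z,o'$ and $\tau>0$,*
$$\frac{\operatorname{tr}C(x)}\tau\le\Delta(z)+\frac{\langle\nabla\Psi(x),x-z\rangle}\rho+\log\mathbb E_{q_z}e^{\|a-o'\|^2/\tau}.\tag{5}$$

*Proof.* The measure $q_{z+u}$ is the tilt of $q_z$ by $e^{\langle u,a\rangle}$. By (1), the two sides of (3) therefore have the same gradient, and both vanish at $u=0$. The inequality $\|u\|^2/(2c)+\langle u,a-o\rangle\ge-c\|a-o\|^2/2$ gives (4).

Every $z$ has a corresponding $o$. With $u=x-z$, we have
$$\mathrm{KL}(q_x\|q_z)=\langle u,m(x)-o\rangle-\log\mathbb E_{q_z}e^{\langle u,a-o\rangle}.$$
By (1) and (3), this reads
$$\rho\,\mathrm{KL}(q_x\|q_z)=\Psi(z)-\Psi(x)+\langle\nabla\Psi(x),u\rangle-\tfrac\mu2\|u\|^2 .$$
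Apply the entropy inequality $\mathbb E_{q_x}F\le\mathrm{KL}(q_x\|q_z)+\log\mathbb E_{q_z}e^F$ to $F=\|a-o'\|^2/\tau$. Since $\operatorname{tr}C(x)\le\mathbb E_{q_x}\|a-o'\|^2$, we obtain (5). ∎

Take $z=o=o'=y$ and $\tau=2$. By (4) and $1+c=e^h$,
$$\Delta(y)+\log\mathbb E_{q_y}e^{\|a-y\|^2/2}\le\log\frac{\mathbb E_{q_y}e^{\|a-y\|^2/2}}{\mathbb E_{q_y}e^{-c\|a-y\|^2/2}}=S(y).$$
Together with (1), (5) and $0\preceq C\preceq(\operatorname{tr}C)I$, this proves the Hessian bound. It also gives $\Delta(y)\le S(y)$, so $y$ is a $(1+2cS(y))$-start.

For sharpness, take $y=0$, $\alpha=e^{-L^2/2}/L$ and
$$P=\alpha\delta_0+\tfrac{1-\alpha}2(\delta_{Le_1}+\delta_{-Le_1}).$$
Then $x^\star=0$ and $S(0)\le L^2/2+\log L$. As $L\to\infty$, $C(0)=(1-o(1))L^2e_1e_1^\top$. The condition number at $x^\star$ is thus at least $1+(2-o(1))cS(0)$. ∎

### A.2 Proof of Theorem 2

For a probability measure $q$, put
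$$\mathsf d_q(x)=\log\frac{\mathbb E_qe^{-\|a-x\|^2/4}}{\mathbb E_qe^{-e^h\|a-x\|^2/2}}.$$

**Lemma 8.**

*(a) If $\sigma\ge\mu$ and $Y=X+\sigma Z$, then $\mathbb E\,\mathbb E_{q_{Y,\sigma}}e^{\|a-X\|^2/(128\sigma^2)}\le e^k$.*

*(b) If $q$ is carried by the support of $P$, then $\int e^{\mathsf d_q}\,dq\le e^{3k}$.*

*Proof.* (a) Given $Y$, the variables $X$ and $a$ have the same law. For any estimator $\hat X(Y)$, the triangle and Cauchy–Schwarz inequalities therefore bound the left side by $\mathbb Ee^{\|X-\hat X\|^2/(32\sigma^2)}$. The choice $\hat X=Y$ gives at most $e^D$.

Alternatively, take a finite $r$-cover with distinct centres $u_j$. Let $u_i$ be the centre nearest to $X$, and $\hat X$ the centre nearest to $Y$. Then $\|\hat X-u_i\|^2\le2\langle Y-u_i,\hat X-u_i\rangle$, so
$$\|\hat X-X\|\le3r+2\sigma W,\qquad W=\max_{j\ne i}\frac{|\langle Z,u_j-u_i\rangle|}{\|u_j-u_i\|},$$
where an empty maximum is $0$. Since $\mathbb Ee^{W^2/4}\le\sqrt2N(r)$, the bound is at most $\sqrt2N(r)e^{r^2/\mu^2}$. Take the better of the two estimators.

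(b) Put $\beta=e^h/2$, and partition the support into cells $Q$ of diameter at most $t$. On $Q$, the denominator in $\mathsf d_q$ is at least $q(Q)e^{-\beta t^2}$. Hence
$$\int e^{\mathsf d_q}dq\le e^{\beta t^2}\sup_a\sum_Q\sup_{x\in Q}e^{-\|a-x\|^2/4}.$$
Cells from an $r$-cover give $N(r)e^{2r^2/\mu}$. Cubes of side $\beta^{-1/2}$ give at most
$$e^D\Big(1+2\sum_{i\ge0}e^{-i^2/(4\beta)}\Big)^D\le e^D\big(3+\sqrt{2\pi e^h}\big)^D\le e^{3(1+h)D}.\qquad∎$$

Put $K=k+\log(1/\delta)$.

**Noiseless target.** By (4),
$$\Delta(y)+\log\mathbb E_{q_y}e^{\|a-y\|^2/4}\le\mathsf d_P(y).$$
By Lemma 8(b) and Markov's inequality, the right side is at most $3K$ with probability at least $1-\delta$. Then $\Delta(y)\le3K$, and (5) gives $\operatorname{tr}C\le12K$ on $\mathcal R_y$. The claim follows from (1).

**Sampled target.** Put $z_0=X+Z$ and $q=q_{z_0}$. Then $y=\mu z_0+\rho X$, and $X$ has law $q$ given $z_0$. By Lemma 8 and Markov's inequality, with probability at least $1-\delta$ all three quantities
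$$M:=\log\mathbb E_qe^{\|a-X\|^2/128},\qquad \mathsf d_q(X),\qquad \log\mathbb E_{q_{y,\mu}}e^{\|a-X\|^2/(128\mu^2)}$$
are $O(K)$. We work on this event.

Jensen's inequality gives $\|m_\mu(y)-X\|=O(\mu\sqrt K)$, and an additional error of size $\mu$ preserves this bound. The vector $w:=z-z_0=c(X-m_\mu(y))$ therefore satisfies $\|w\|^2=O(\rho^2K)$.

Let $\Lambda=\log\mathbb E_qe^{\langle w,a-X\rangle}$. From $|\langle w,a-X\rangle|\le64\|w\|^2+\|a-X\|^2/256$ and Jensen's inequality,
$$|\Lambda|\le64\|w\|^2+M,\qquad \log\mathbb E_{q_z}e^{\|a-X\|^2/256}\le64\|w\|^2+M-\Lambda=O(K).$$
By (4), $c\le e^h$ and Jensen's inequality,
$$\Delta(z_0)\le\mathsf d_q(X)-\log\mathbb E_qe^{-\|a-X\|^2/4}\le\mathsf d_q(X)+32M .$$
By (3) and $\rho^2\le c$, it follows that $\Delta(z)=\Delta(z_0)+\|w\|^2/(2c)+\Lambda=O(K)$. Finally, (5) with $\tau=256$ and $o'=X$ gives $\operatorname{tr}C=O(K)$ on $\mathcal R_z$. ∎

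### A.3 Proof of Theorem 3

Translate so that $z=0$, and write $\mathcal R=\mathcal R_0$ and $f^\star=\min f$. The function $f$ is $1$-strongly convex, $\nabla^2f\preceq\kappa I$ on $\mathcal R$, and $f(0)-f^\star\le\kappa$. Optimality on the segment $[0,u]$ gives
$$\Pi(u)\in\mathcal R,\qquad\langle\nabla f(\Pi(u)),\Pi(u)-u\rangle\le0.\tag{6}$$
For $x\in\mathcal R$, convexity gives $\Pi(x)=x$ and $f(x)\le f(0)$.

**Lemma 9 (Descent after correction).** *For $x\in\mathcal R$ and every $u\in\mathbb R^D$,*
$$f(\Pi(u))\le f(x)+\langle\nabla f(x),u-x\rangle+\tfrac\kappa2\|u-x\|^2 .$$

*Proof.* Let $d=u-x\ne0$ and $\kappa'>\kappa$. Define
$$\varphi_s(t)=f\big(s(x+td)\big)-\tfrac{\kappa'}2t^2\|d\|^2,\qquad \varphi=\min_{0\le s\le1}\varphi_s .$$
The function $\varphi$ is continuous. At any $t_0$, a minimising $s$ satisfies $s(x+t_0d)\in\mathcal R$, so $\varphi_s''(t_0)<0$. This $\varphi_s$ touches $\varphi$ from above at $t_0$. Consequently $\varphi$ minus an affine function has no local minimum. So $\varphi$ never falls below a chord, and it is concave.

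At $t_0=0$ we may take $s=1$. For $0<t\le1$, concavity gives
$$\varphi(1)-\varphi(0)\le\frac{\varphi(t)-\varphi(0)}t\le\frac{\varphi_1(t)-\varphi_1(0)}t .$$
Let $t\downarrow0$ and then $\kappa'\downarrow\kappa$. ∎

Taking $u=x-\nabla f(x)/\kappa$ shows that $\|\nabla f\|^2\le2\kappa(f-f^\star)\le2\kappa^2$ on $\mathcal R$.

**An exact iteration.** Let $\Phi=f(w)-f^\star+\frac12\|v-x^\star\|^2$ and $u=(w+\theta v)/(1+\theta)$. Convexity of the squared norm gives
$$
\begin{aligned}
\tfrac12\|v^+-x^\star\|^2\le{}&\tfrac{1-\theta}2\|v-x^\star\|^2+\tfrac\theta2\|x-x^\star\|^2-\theta\langle g,x-x^\star\rangle\\
&+\theta(1-\theta)\langle g,x-v\rangle+\tfrac{\theta^2}2\|g\|^2 .
\end{aligned}
$$
Lemma 9, strong convexity and convexity give, respectively,
$$f(w^+)\le f(x)-\tfrac{\theta^2}2\|g\|^2,\tag{7}$$
$$\langle g,x-x^\star\rangle\ge f(x)-f^\star+\tfrac12\|x-x^\star\|^2,\qquad f(x)\le f(w)+\langle g,x-w\rangle .$$
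Combining these inequalities and then using (6),
$$\Phi^+\le(1-\theta)\big[\Phi+(1+\theta)\langle g,x-u\rangle\big]\le(1-\theta)\Phi .$$

**Bisection.** Put $\eta=(\varepsilon/(64\kappa))^2$. Each query gives $\nabla f$ with error at most $\eta$. To approximate $\Pi(u)$, bisect $[0,u]$. Move the lower endpoint to the midpoint if the computed derivative there, in direction $u/\|u\|$, is at most $-\eta$. Otherwise move the upper endpoint. Stop when the length is at most $\eta$, and return the lower endpoint.

The lower endpoint always lies in $[0,\Pi(u)]\subset\mathcal R$. At a rejected point the true derivative exceeds $-2\eta$, so by strong convexity $\Pi(u)$ lies at most $2\eta$ beyond it. The output is therefore within $3\eta$ of $\Pi(u)$.

**Accumulated error.** Compare a computed iteration with the exact iteration from the same state. The error in $x$ is at most $3\eta$, along a segment inside $\mathcal R$. The error in $g$ is thus at most $4\kappa\eta$. It follows that $x-g/\kappa$ moves by at most $7\eta$, and $v^+$ by at most $7\sqrt\kappa\,\eta$.

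By Lemma 9 and the gradient bound, (7) holds for the computed $w^+$ with an additional term
$$\tfrac\kappa2(7\eta)^2+3\sqrt2\,\kappa\eta\le30\kappa\eta .$$
Hence the computed states satisfy
$$\sqrt{\Phi^+}\le\sqrt{(1-\theta)\Phi+30\kappa\eta}+5\sqrt\kappa\,\eta\le(1-\theta/2)\sqrt\Phi+11\sqrt{\kappa\eta}.$$
Initially $\Phi\le2\kappa$. After $T$ iterations,
$$\|v-x^\star\|\le\sqrt{2\Phi}\le2\sqrt\kappa\,e^{-T\theta/2}+22\sqrt2\,\kappa\sqrt\eta .$$
This is at most $\varepsilon$ for $T=\lceil2\sqrt\kappa\log(4\sqrt\kappa/\varepsilon)\rceil$. Since $\Phi=O(\kappa)$ throughout, every segment has length $O(\sqrt\kappa)$. Each bisection therefore takes $O(\log(2\kappa/\varepsilon))$ queries. ∎

### A.4 Proof of Theorem 4

**The law.** Put $R=\sqrt s$ and $\beta=(12D+s^2)/R$. For a unit vector $v$, let $\nu[v]$ be the probability measure on the sphere of radius $R$ with density proportional to $e^{\beta\langle v,a\rangle}$. Let $v_1,\dots,v_n$ be orthonormal vectors, to be chosen below, and write $\nu_j=\nu[v_j]$.

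Take the angles $\theta_i=i/(p\beta R)$ for $|i|\le p$, and the trigonometric interpolation weights
$$\omega_i=\prod_{i'\ne i}\frac{\sin((\pi/2-\theta_{i'})/2)}{\sin((\theta_i-\theta_{i'})/2)} .$$
Every trigonometric polynomial $F$ of degree at most $p$ satisfies $F(\pi/2)=\sum_i\omega_iF(\theta_i)$. In particular $\sum_i\omega_i=1$. Also $|\omega_i|\le(\pi p\beta R)^{2p}$. Define
$$\tilde\nu_j=\sum_i\omega_i\,\nu[v_j\cos\theta_i+v_{j+1}\sin\theta_i],\qquad \chi=\nu_1+\sum_{j=1}^{n-1}e^{-j\ell}(\nu_{j+1}-\tilde\nu_j).\tag{8}$$

Since $\beta R|\theta_i|\le1$, each rotated measure is at most $e\,\nu_j$. For $A_0$ large it follows that $|\tilde\nu_j|\le\frac12e^\ell\nu_j$. Grouping $\tilde\nu_j$ with $\nu_j$ shows that $\chi$ is a probability measure, with
$$\tfrac12\sum_{j=1}^ne^{-(j-1)\ell}\nu_j\ \le\ \chi\ \le\ \tfrac32\sum_{j=1}^ne^{-(j-1)\ell}\nu_j .\tag{9}$$
Set $\alpha=e^{-s/2-4n\ell}$ and $P=(\chi+\alpha\delta_0)/(1+\alpha)$. The atom gives $S(0)\le s/2+4n\ell+\log2\le s$.

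**Each query reveals one direction.** Since $\chi$ lives on a sphere, the answer at $(x,\sigma)$ is determined by the integrals
$$\int g(a)e^{\langle x,a\rangle/\sigma^2}\chi(da),$$
where $g$ ranges over polynomials of degree at most $p$.

Suppose $x\perp v_j,v_{j+1}$, and let $U_\theta$ rotate their plane from $v_j$ towards $v_{j+1}$. Then
$$\int g(a)e^{\langle x,a\rangle/\sigma^2}\nu[U_\theta v_j](da)=\int g(U_\theta a)e^{\langle x,a\rangle/\sigma^2}\nu_j(da)$$
is a trigonometric polynomial in $\theta$ of degree at most $p$. So the $j$th summand of $\chi$ in (8) contributes exactly zero. If $x\perp v_i,\dots,v_n$, the answer therefore depends only on $v_1,\dots,v_i$.

We may assume that the solver queries $x_1,\dots,x_{n-1}$ and outputs $x_n=\hat x$. After seeing $x_i$, choose $v_i$ orthogonal to $x_1,\dots,x_i,v_1,\dots,v_{i-1}$. This is possible because $D\ge2n$. Each answer can then be given at once and is consistent with the final law. Moreover, $\hat x\perp v_n$.

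**The last direction matters.** Let $\psi(r)=\log\mathbb Ee^{ra_1}$ for $a$ uniform on the sphere. This function is convex and nondecreasing on $[0,\infty)$, it vanishes at $0$, and
$$\log\int e^{\langle u,a\rangle}\nu_j(da)=\psi(\|u+\beta v_j\|)-\psi(\beta).\tag{10}$$
The usual volume argument covers the sphere by at most $4^D$ caps of chordal radius $R/\sqrt2$. Thus $\Pr(a_1\ge3R/4)\ge4^{-D}$, and
$$\psi'(r)\ge\psi(r)/r\ge3R/4-(D\log4)/r\ge R/2\qquad(r\ge\beta/2).$$

Put $t=16n\ell/R$ and $u^\circ=-t\sum_jv_j$. The assumptions on $n$ give $nt\le\beta$ and $\|u^\circ\|^2/(2c)=128n^3\ell^2/(cs)\le n\ell$. For each $j$,
$$\|u^\circ+\beta v_j\|^2=\beta^2-2\beta t+nt^2\le(\beta-t/2)^2 .$$
So (10) is at most $-Rt/4=-4n\ell$ at $u^\circ$. Writing $\Lambda(u)=\log\int e^{\langle u,a\rangle}\chi(da)$, we get $e^{\Lambda(u^\circ)}\le3e^{-4n\ell}$ from (9).

Up to an additive constant,
$$\Psi(u)/\rho=\|u\|^2/(2c)+\log\big(e^{\Lambda(u)}+e^{-4n\ell}\big).$$
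Comparing $x^\star$ with $u^\circ$ gives $\Lambda(x^\star)\le\log4-3n\ell$. On the other hand, (9), (10) and $\hat x\perp v_n$ give $\Lambda(\hat x)\ge-n\ell$. Since $\Lambda$ is $R$-Lipschitz,
$$R\,\|\hat x-x^\star\|\ge2n\ell-\log4\ge n.\qquad∎$$

### A.5 Proof of Theorem 5

Write $y=X+\vartheta\mu Z$ with $\vartheta\in\{0,1\}$. Let $d=\lfloor D/2\rfloor$ and $x=(x',x'')\in\mathbb R^d\times\mathbb R^d$. If $D$ is odd, the data vanish in the remaining coordinate, which decouples.

The law will have a common Gaussian component and a rare hard component. Targets from the common component will have their preimages where the rare one dominates.

**The law.** Take $\tau_1=0$ if $\vartheta=0$ and $\mu\ge1/4$, and $\tau_1=1$ otherwise. Put
$$\tau_0=\frac{(\mu+\tau_1)^2}{1+\tau_1}-\vartheta\mu^2\in[0,1].\tag{11}$$
For $\vartheta=0$ we have $|\tau_0-\tau_1|\ge1/16$. For $\vartheta=1$ we have $\tau_1-\tau_0=\rho^2/2$. Let $g_i$ be the density of $\mathcal N(0,(1+\tau_i)I_d)$. Then
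$$\int\sqrt{g_0g_1}=\Big(\frac{2\sqrt{(1+\tau_0)(1+\tau_1)}}{2+\tau_0+\tau_1}\Big)^{d/2}\le e^{-\beta d}\tag{12}$$
for some $\beta\in(0,1]$. This constant is absolute if $\vartheta=0$ and depends only on $h_0$ if $\vartheta=1$.

Set $L^2=\beta d$ and $\gamma=\beta/18$, and then take $A_0$ sufficiently large. The definition of $n$ gives
$$5n\ell\le\beta d,\qquad108\,n^2\ell\le cL^2.\tag{13}$$
Draw $a_1,\dots,a_n$ independently and uniformly from $\{\pm\sqrt\beta\}^d$. Let $\chi$ be the probability measure proportional to $\sum_je^{-j\ell}\delta_{a_j}$, and set
$$P=0.99\;\mathcal N(0,\tau_0I_d)\otimes\delta_0+0.01\;\mathcal N(0,\tau_1I_d)\otimes\chi .$$
Then $\mathbb E\|X\|^2\le D$. Condition on $X$ coming from the first component, so that $y$ is independent of the atoms $a_j$.

**Step 1: the solution.** Let $\Lambda(u)=\log\int e^{\langle u,a\rangle}\chi(da)$. Up to an additive constant,
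$$\Psi(x)/\rho=Q(x')+\frac{\|x''-\vartheta Z''\|^2}{2c}+\log\big(e^{\Lambda(x'')}+W(x')\big),\tag{14}$$
where
$$Q(x')=\frac{\|x'-y'\|^2}{2\rho}+\log g_1(x'),\qquad W=99\,e^{L^2/2}\,\frac{g_0}{g_1}.$$
The convex quadratic $Q$ is minimised at $\xi=(1+\tau_1)y'/(\mu+\tau_1)$. By (11), $\xi$ has density $g_1$.

Each of the following events fails with probability at most $0.01$.

* $W(\xi)\le e^{-5n\ell}$. By (12) and Markov's inequality, $W(\xi)\le10^6e^{-3\beta d/2}$ with probability at least $0.99$. Now use (13).
* $\langle a_j,\sum_ia_i\rangle\in[L^2/2,3L^2/2]$ for every $j$. Hoeffding's inequality and (13) bound the failure probability by $2ne^{-d/(8n)}\le2ne^{-5\ell/8}$.
* $\vartheta\langle a_j,Z''\rangle\le n\ell$ for every $j$. Only $\vartheta=1$ needs an argument. Since $D\ge\ell$, we have $n\ell\ge\frac\gamma2\sqrt{\min(c,1)D\ell}$. The Gaussian tail bound gives failure probability at most $n\exp(-\gamma^2\min(c,1)\ell/8)$, and $c\ge e^{h_0}-1$.

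On these events, evaluate (14) at
$$x'=\xi,\qquad x''=\vartheta Z''-\frac{12n\ell}{L^2}\sum_ja_j .$$
The middle term is at most $108n^3\ell^2/(cL^2)\le n\ell$, and $\Lambda(x'')\le-5n\ell$. So the minimum of (14) is at most $Q(\xi)-3n\ell$. Since (14) is everywhere at least $Q(\xi)+\Lambda(x'')$, we conclude that $\Lambda((x^\star)'')\le-3n\ell$.

If $\langle a_j,\hat x''\rangle\ge0$ for even one $j$, then $\Lambda(\hat x'')\ge-n\ell$. As $\Lambda$ is $L$-Lipschitz, this forces
$$\|\hat x-x^\star\|\ge2n\ell/L\ge n/\sqrt D .$$
It remains to bound the probability of the event
$$G=\{\langle a_j,\hat x''\rangle<0\text{ for all }j\}.$$

**Step 2: truncating the oracle.** At a query $(x,\sigma)$, give atom $j$ the height
$$H_j=\langle a_j,x''\rangle/\sigma^2-j\ell .$$
The posterior is a mixture of $n+1$ possibly degenerate Gaussians. Because the atoms have equal norms, their $n$ weights are proportional to $e^{H_j}$. The *truncated oracle* deletes the atoms with $H_j\le\max_iH_i-\ell$ and renormalises. The deleted mass is at most $ne^{-\ell}$.

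In each component, the coordinate means are at most $2^b$ in absolute value and the variances are at most $1$. Mixed moments of order $r\le p$ are therefore bounded by $V^r$, where $V=2^b+\sqrt p$. By the moment–cumulant formula, truncation changes each returned entry by at most $2ne^{-\ell}(pV)^p$ before rounding.

Round both oracles with the same independent uniform shifts. There are at most $pD^p$ entries per query and fewer than $n\le D$ queries. The two runs thus differ with probability at most
$$n\cdot pD^p\cdot2^b\cdot2ne^{-\ell}(pV)^p\le0.01 .$$

**Step 3: counting revealed atoms.** Use the truncated oracle. Fix $y$, the solver's coins and the rounding shifts, and suppose that exactly $T\le n/(10\log n)$ queries are made.

Start with $U_0=\varnothing$. At query $i$, let $j_i$ be the first index of maximal height. Let $J_i$ be the set of retained indices outside $U_{i-1}\cup\{j_i\}$, and put $U_i=U_{i-1}\cup\{j_i\}\cup J_i$. Call $(j_i,J_i)_{i\le T}$ the *pattern* of the run.

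For a fixed pattern, consider the replay in which query $i$ is answered by applying the truncation rule to the atoms in $U_i$ only. It agrees with the real run whenever that pattern occurs. In the replay, query $i$ depends only on the atoms in $U_{i-1}$, and the output depends only on those in $U_T$.

Let $E_i$ be the event that, at replayed query $i$, every $j\in J_i$ has $H_j\in(H_{j_i}-\ell,H_{j_i}]$. This event depends only on the atoms in $U_i$. The atoms outside $U_T$ are independent and symmetric, so
$$\Pr(G)\le2^{-n}\sum_{\text{patterns}}2^{|U_T|}\Pr(E_1\cap\dots\cap E_T).\tag{15}$$

Fix the pattern through step $i-1$ and the index $j_i$, and condition on the atoms in $U_{i-1}\cup\{j_i\}$. For any other $j$, let $r_j$ be the conditional probability that
$$\langle a_j,x''\rangle/\sigma^2\in\big(H_{j_i}+(j-1)\ell,\ H_{j_i}+j\ell\big].$$
These intervals are disjoint and the atoms are identically distributed, so $\sum_jr_j\le1$. The conditional probability of $E_i$ is $\prod_{j\in J_i}r_j$, and
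$$\sum_{J_i}2^{1+|J_i|}\prod_{j\in J_i}r_j=2\prod_j(1+2r_j)\le2e^2 .$$
There are $n$ choices of $j_i$. Summing (15) from the last query to the first gives
$$\Pr(G)\le2^{-n}(2e^2n)^T\le e^{-0.49n}<0.01,$$
where we used $n\ge20$.

The choice of component, the three events of Step 1, the coupling of Step 2 and the event $G$ cost at most $0.06$ in total. The claimed error therefore occurs with probability at least $0.9$ on average over the atoms. Some fixed choice of atoms gives the required law. ∎
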